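\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\MP}{\textsc{Max-ProbEF}}

\begin{document}

\title{Envy-free House Allocation under Uncertainty:\\ Faster Algorithms and Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a house allocation that is most likely to be envy-free. For $n$ agents whose ties are broken uniformly at random, Aziz et al.\ (AAAI 2024) showed how to find an optimum, or certify that its probability is below $\epsilon$, in time $n^{2/\epsilon}\poly$. They also proved that polynomial approximation ratios are NP-hard to achieve. We improve both results. Our algorithm takes time $(n^{\log_2(1/\epsilon)}+\min\{t,n\}^{1/\epsilon})\poly$, where $t$ is the size of the largest tie. For every fixed $\epsilon\le 1/32$, both exponents are optimal up to an additive constant, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. We raise the NP-hard ratio to $n^{(1-\delta)n}$ for every fixed $\delta\in(0,1)$, while ratio $n^n$ is achievable. We also give an additive approximation scheme for independent random scores whose possible values have probabilities bounded below by a constant. Finally, for a joint distribution over a fixed number $z\ge2$ of profiles, the best polynomial-time ratio is exactly $z$ unless P${}={}$NP.
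\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents must receive one of $m\ge n$ houses. The outcome is envy-free (EF) if nobody would rather have the house of another agent. A planner often has to commit to an allocation while knowing the preferences only in distribution. This leads to the problem \MP{} of Aziz, Iliffe, Li, Ritossa, Sun and Suzuki~\cite{AIL}: find an allocation whose probability of being EF attains the maximum value $\OPT$.

The main results of~\cite{AIL} concern the \emph{compact indifference model}, in which agents report weak orders and ties are broken uniformly at random. In time $n^{2/\epsilon}\poly$, one can solve the problem or certify that $\OPT<\epsilon$. On the other hand, every polynomial approximation ratio is NP-hard to achieve. These results leave open how the running time must depend on $\epsilon$, and where the approximation threshold lies. Aziz et al.\ also ask whether their algorithm has counterparts in other models, and what the best ratio is in the joint probability model. We address all four questions.

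\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Aziz et al.~\cite{AIL} & This paper & Opposite bound\\
\midrule
Compact: running time & $n^{2/\epsilon}$ & $n^{\log(1/\epsilon)}+\min\{t,n\}^{1/\epsilon}$ & same exponents$^\dagger$\\
Compact: NP-hard ratio & any polynomial & $n^{(1-\delta)n}$ & $(\delta n)^n$ achievable\\
\quad with fixed $t\ge 2$ & & $t^{(1-\delta)n}$ & $t^n$ achievable\\
Joint: NP-hard ratio & below $6/5$ & below $z$ & $z$ achievable\\
\bottomrule
\end{tabular}
\caption{Overview. Here $t$ is the largest tie size, $z\ge2$ is a fixed number of profiles, $\delta\in(0,1)$ is fixed, and $n\ge1/\delta$. Running times omit a polynomial factor. The bound marked $\dagger$ holds up to an additive constant, for fixed $\epsilon\le1/32$, under the Circuit Hypothesis of Section~\ref{sec:prelim}.}
\end{table}

\subsection*{Contributions}

\paragraph{Compact Indifference Model}
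We obtain the guarantee of~\cite{AIL} in time
\[
\bigl(n^{\log(1/\epsilon)}+\min\{t,n\}^{1/\epsilon}\bigr)\poly
\]
(Theorem~\ref{thm:alg}; logarithms are binary). In general this halves the exponent $2/\epsilon$. For ties of size $n^{o(1)}$ it reduces the exponent to about $\log(1/\epsilon)$. Unless general circuit satisfiability admits an exponential speedup, both terms are optimal up to a fixed polynomial factor for each $\epsilon\le1/32$, even if we only want additive error $\epsilon$ (Theorem~\ref{thm:fine}). Deciding whether $\OPT\ge\epsilon$ is W[P]-complete with parameter $1/\epsilon$ (Corollary~\ref{cor:wp}).

For every fixed $\delta\in(0,1/2)$, we prove that it is NP-hard to distinguish $\OPT\ge2^{-\delta n}$ from $\OPT\le n^{-(1-\delta)n}$ (Theorem~\ref{thm:gap}). Every nonzero probability in this model lies in $[n^{-n},1]$, so the gap covers almost the whole range on a logarithmic scale. Assuming P${}\ne{}$NP, the approximation threshold is therefore $n^{(1-o(1))n}$.

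\paragraph{Independent Score Model}
Suppose that each agent has an independent random score for each house, and that each possible value has probability at least $\gamma$. The case $\gamma=1$ is the compact indifference model. We achieve additive error $\epsilon$ in polynomial time for all fixed $\gamma$ and $\epsilon$ (Theorem~\ref{thm:score}). Without a bound on $\gamma$, this task is NP-hard.

\paragraph{Lottery and Joint Probability Models}
In both models, every fixed additive error below $1$ is NP-hard to achieve. For a joint distribution over a fixed number $z\ge2$ of profiles, ratio $z$ is achievable and every smaller ratio is NP-hard (Theorem~\ref{thm:joint}).

\section{Related Work}

Gan, Suksompong and Voudouris~\cite{GSV} decide the existence of an EF house allocation for known preferences by repeatedly deleting unusable houses. Aziz et al.~\cite{AIL} adapt this procedure to a prescribed matrix of ties between agents. Lemma~\ref{lem:delete} is a further adaptation of the same argument. Minimizing envy under known preferences is a different objective, studied in~\cite{KMS,MMS}. The uncertainty models of~\cite{AIL} had earlier been used for stable matching~\cite{ABG}. Igarashi and Oh~\cite{IO} consider fixed allocations of bundles under random additive utilities. We know of no earlier improvement to the bounds of~\cite{AIL} for \MP.

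Our reductions develop two devices from~\cite{AIL}: a pair of agents who disagree on only one pair of houses, and a penalty for allocating a given house. We use them to simulate monotone circuits. This lets us apply the hardness result of Dinur and Safra~\cite{DS} and the gap amplification of Marx~\cite{Marx}. We do not assume the Exponential Time Hypothesis, whose refutation has recently been reported (see~\cite{KPS}). That hypothesis concerns CNF formulas of bounded width, whereas our assumption concerns unrestricted circuits.

\section{Preliminaries}\label{sec:prelim}

Let $N=[n]$ be the set of agents and $H$ a set of $m\ge n$ houses. An \emph{allocation} is an injection $\omega:N\to H$. It is EF under a profile of strict orders if $\omega(i)\succ_i\omega(j)$ for all $i\ne j$. We consider four distributions over profiles.
\begin{itemize}
\item \textbf{Compact Indifference Model.} Agent $i$ has a weak order $\succsim_i$. Its indifference classes, called \emph{ties}, are ordered uniformly and independently at random. We write $t$ for the largest size of a tie, and $s=\min\{t,n\}$.
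\item \textbf{Independent Score Model.} Each pair $(i,h)$ has an independent score with an explicitly given finite distribution. Agents rank houses by decreasing score, and order equal scores uniformly and independently at random. We write $\gamma$ for the least probability of any possible value of a score.
\item \textbf{Lottery Model.} Agents draw their orders independently from explicitly listed distributions.
\item \textbf{Joint Probability Model.} A distribution over $z$ profiles is listed explicitly.
\end{itemize}
Let $P(\omega)$ be the probability that $\omega$ is EF, and let $\OPT=\max_\omega P(\omega)$. An allocation has \emph{ratio} $\alpha$ if $P(\omega)\ge\OPT/\alpha$. It has \emph{additive error} $\epsilon$ if $P(\omega)\ge\OPT-\epsilon$. By $\poly$ we mean a polynomial in the input length that does not depend on $\epsilon$ or $t$.

For weak orders, call $\omega$ \emph{weakly EF} if $\omega(i)\succsim_i\omega(j)$ for all $i,j$. Put $d_i(\omega)=|\{j\in N:\omega(j)\sim_i\omega(i)\}|$. As observed in~\cite{AIL}, in the compact indifference model
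\begin{equation}\label{eq:prob}
P(\omega)=\prod_{i\in N}\frac1{d_i(\omega)}\quad\text{if $\omega$ is weakly EF,}\qquad P(\omega)=0\quad\text{otherwise.}
\end{equation}
Since $d_i(\omega)\le s$, every weakly EF allocation has ratio $s^n$. If one exists, it can be found in polynomial time~\cite{GSV}.

A \emph{monotone circuit} $C$ has inputs and AND and OR gates of fan-in two. Its size $|C|$ is its number of nodes. We identify an assignment with its set $X$ of true inputs, and let $\opt(C)$ be the least size of a satisfying set. Thus $1\le\opt(C)\le|C|$. We use two known results.

\begin{fact}[see \cite{FG}]\label{fact:wp}
Deciding whether $\opt(C)\le k$ is W[P]-complete with parameter $k$.
\end{fact}

\begin{fact}[Dinur and Safra \cite{DS}]\label{fact:gap}
Given $C$ and $k\ge1$, it is NP-hard to distinguish $\opt(C)\le k$ from $\opt(C)\ge k(\log|C|)^2$.
\end{fact}

The gap in~\cite{DS} is in fact $2^{(\log|C|)^{1-o(1)}}$. Our sharpest running-time bounds use the following assumption, which is the Strong Exponential Time Hypothesis for general circuits.

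\paragraph{Circuit Hypothesis} There is no $\eta>0$ such that satisfiability of Boolean circuits with $v$ inputs and size $\sigma$ can be decided in time $2^{(1-\eta)v}\sigma^{O(1)}$.

\section{Initial Structural \& Algorithmic Results}

We begin with the subroutine behind our algorithms for weak orders. Let $F=(F_i)_{i\in N}$, where $F_i\subseteq N\times H$. An allocation $\omega$ \emph{respects} $F$ if it is weakly EF and $(j,\omega(j))\in F_i$ whenever $j\ne i$ and $\omega(j)\sim_i\omega(i)$.

\begin{lemma}\label{lem:delete}
Given $F$ and a nonempty set $H'\subseteq H$, we can find one of the following in polynomial time:
\begin{enumerate}
\item[(i)] an allocation that respects $F$ and gives every agent one of her best houses in $H'$;
\item[(ii)] a nonempty subset of $H'$ that is avoided by every allocation into $H'$ that respects $F$.
\end{enumerate}
Hence we can find an allocation that respects $F$, or decide that there is none, in polynomial time.
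\end{lemma}
\begin{proof}
Let $T_i$ be the set of best houses of $i$ in $H'$. Join agent $j$ to house $h$ if $h\in T_j$ and $(j,h)\in F_i$ for every $i\ne j$ with $h\in T_i$. A matching that covers $N$ gives (i).

Otherwise, take a maximum matching and an unmatched agent. Let $Z$ consist of this agent and all agents reachable from her by alternating paths. The neighbourhood $\Gamma(Z)$ has size $|Z|-1$. Every proper subset of $Z$ can be matched, by flipping the path to an omitted agent.

Let $\omega$ be an allocation into $H'$ that respects $F$, and put $A=\{j\in Z:\omega(j)\in T_j\}$. For $j\in A$, the pair $(j,\omega(j))$ is an edge, because $\omega(j)\in T_i$ forces $\omega(i)\sim_i\omega(j)$. For $i\in Z\setminus A$, no house of $T_i$ is allocated, since $i$ would envy its holder. Therefore
\[
|\Gamma(Z\setminus A)|\le|\Gamma(Z)|-|A|<|Z\setminus A|.
\]
As every proper subset of $Z$ can be matched, $A=\emptyset$. So $\bigcup_{i\in Z}T_i$ gives (ii).

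For the last statement, start with $H'=H$ and delete such sets until (i) occurs or $|H'|<n$.
\end{proof}

Our reductions are built from \emph{switches}. A switch has two agents and owns some \emph{positions}. A position is a pair of houses, and all positions in an instance are disjoint. The \emph{list} of a switch orders its own positions together with some positions of other switches. Both agents rank the listed houses strictly, position by position, followed by all other houses in a strict order. Their two orders coincide, except that they are opposite within each position that the switch owns.

If neither agent envies the other, they disagree on the two houses that they hold. So they hold one of the switch's own positions, each agent taking the house she prefers. We say that the switch \emph{occupies} this position. Its agents then envy nobody exactly when no house of an earlier position on the list is allocated.

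Given a monotone circuit $C$, create one switch for each node $u$.
\begin{itemize}
\item An input has one \emph{true} position. An AND gate has one true position, which \emph{relies on} both of its children. An OR gate has two true positions, one relying on each child.
\item Every node except the output also has a \emph{false} position.
\item The list of $u$ contains its own true positions, then all positions that rely on $u$, and then its false position, if any.
\end{itemize}
For each input $x$, fix a house $h_x$ in its true position. Add one more switch, which owns and lists a single position, and let $h_0$ be a house in that position. So far there are $2|C|+2$ agents, all with strict orders, and at most $6|C|+2$ houses.

We may then add further agents, called \emph{observers}, and further houses, called \emph{extra houses}. An observer's list is a weak order on some extra houses and some houses $h_x$. Below her list she ranks $h_0$, and then all remaining houses in a strict order.

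\begin{lemma}\label{lem:circuit}
The following hold for any choice of observers and extra houses.
\begin{enumerate}
\item[(i)] In a weakly EF allocation, every observer holds an extra house from her list, and the set of inputs $X=\{x:h_x\text{ is allocated}\}$ satisfies $C$.
\item[(ii)] If $X$ satisfies $C$, the switches can occupy positions so that they hold $h_x$ exactly for $x\in X$, and none of their agents is envious, whichever extra houses the observers receive.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every switch occupies a position. In particular, a switch holds $h_0$, so each observer holds a house from her list. If $h_x$ is allocated, the switch of $x$ cannot occupy its false position. It therefore holds $h_x$ itself, and observers hold only extra houses.

If an occupied position relies on $u$, then $u$ cannot occupy its false position. By induction from the inputs, every node in a true position evaluates to $1$ on $X$. The output has only true positions, so $X$ satisfies $C$.

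(ii) Put each node of value $0$ in its false position. Put each node of value $1$ in a true position that relies only on nodes of value $1$. On every list, all positions before the chosen one are unoccupied, and the extra houses are ranked lower.
\end{proof}

\section{Compact Indifference Model}

\subsection{Complexity Results}

We first locate the approximation threshold.

\begin{theorem}\label{thm:gap}
Fix $\delta\in(0,1/2)$. In the compact indifference model, it is NP-hard to distinguish
\begin{enumerate}
\item[(i)] $\OPT\ge2^{-\delta n}$ from $\OPT\le n^{-(1-\delta)n}$;
\item[(ii)] $\OPT\ge2^{-\delta n}$ from $\OPT\le t^{-(1-\delta)n}$, when the largest tie has any fixed size $t\ge2$.
\end{enumerate}
Consequently, the ratios $n^{(1-\delta)n}$ and $t^{(1-\delta)n}$, respectively, are NP-hard to achieve.
\end{theorem}
\begin{proof}
Take $(C,k)$ from Fact~\ref{fact:gap}. Put $\sigma=|C|$, $g=(\log\sigma)^2$ and $c=\lceil2/\delta\rceil$. We may assume that $\sigma$ is large in terms of the fixed constants. We may also assume that $gk\le\sigma$, since otherwise $\opt(C)\ge gk$ is impossible.

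We use pairwise independent sampling~\cite{CG} to build sets of inputs that are rarely hit by a small assignment and usually hit by a large one. Choose a prime $p\in[\sigma,2\sigma]$ and regard the inputs as distinct elements of $\mathbb Z_p$. Let $w=\lceil cp/(gk)\rceil$, so that
\[
\frac c{gk}\le\frac wp\le\frac{2c}{gk}\le1.
\]
For $a,b\in\mathbb Z_p$, let $Q_{a,b}$ be the set of inputs $x$ with $(ax+b)\bmod p<w$. Let $\hit(X)$ be the fraction of pairs $(a,b)$ for which $Q_{a,b}$ meets $X$. For uniform $(a,b)$, the events $x\in Q_{a,b}$ are pairwise independent and have probability $w/p$. Thus $|Q_{a,b}\cap X|$ has mean $|X|w/p$, and its variance is at most its mean. The inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:hit}
|X|\le k\ \Rightarrow\ \hit(X)\le\frac{2c}g,
\qquad
|X|\ge gk\ \Rightarrow\ \hit(X)\ge1-\frac1c.
\end{equation}

Set $B=p^{2c}$ for (i), and $B=t$ for (ii). Build the switches for $C$. For each pair $(a,b)$, add a team of $B$ observers and $2B$ extra houses: a \emph{pool} of $B$ houses, and one \emph{private} house for each member. A member lists the team's pool as one tie, then the houses $h_x$ with $x\in Q_{a,b}$ in a strict order, and then her private house. There are $n'=Bp^2$ observers and $n=n'+2\sigma+2$ agents. The construction takes polynomial time.

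Consider a weakly EF allocation, and let $X$ be its satisfying set from Lemma~\ref{lem:circuit}. If $Q_{a,b}$ meets $X$, no member of that team can hold her private house. The team then holds its whole pool and contributes a factor $B^{-B}$ to~\eqref{eq:prob}. Conversely, given a satisfying set $X$, apply Lemma~\ref{lem:circuit}(ii). Give the pools to the teams whose sets meet $X$, and give private houses to all other observers. This allocation is weakly EF, and the other teams contribute a factor $1$. Hence
\[
\log\frac1{\OPT}=n'\log B\cdot\min\{\hit(X):X\text{ satisfies }C\}.
\]

If $\opt(C)\le k$, then by~\eqref{eq:hit} this quantity is at most $2cn(\log B)/g=O(n/\log\sigma)$, which is at most $\delta n$ for large $\sigma$.

If $\opt(C)\ge gk$, it is at least $(1-1/c)n'\log B$. As $\sigma\to\infty$, we have $n'/n\to1$. This proves (ii), since $1-1/c>1-\delta$. In case (i), we also have $\log B/\log n\to c/(c+1)$, and
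\[
\Bigl(1-\frac1c\Bigr)\frac c{c+1}=1-\frac2{c+1}>1-\delta.
\]
This proves (i). The claims about ratios follow by applying (i) and (ii) with $\delta/3$.
\end{proof}

To study the dependence on $\epsilon$, we add observers to the switches for $C$ in two simpler ways. The instance $I_1(C)$ has one observer. Her list is a single tie, consisting of an extra house $o$ and all houses $h_x$. The instance $I_2(C)$ has one observer for each input $x$. Her list is the tie $\{o_x,h_x\}$, where $o_x$ is her own extra house. Both instances have $O(|C|)$ agents and houses. Lemma~\ref{lem:circuit} and~\eqref{eq:prob} give
\begin{equation}\label{eq:two}
\OPT(I_1(C))=\frac1{1+\opt(C)},\qquad \OPT(I_2(C))=2^{-\opt(C)}.
\end{equation}

\begin{theorem}\label{thm:wp}
In the compact indifference model, deciding whether $\OPT\ge1/K$ is W[P]-hard with parameter $K$. This holds when $t=2$, and also when all agents but one have strict orders. Unless FPT${}={}$W[P], additive error $\epsilon$ cannot be achieved in time $f(\epsilon)\poly$ for any computable $f$, nor in polynomial time for any computable nonincreasing $\epsilon=\epsilon(n)$ that tends to $0$.
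\end{theorem}
\begin{proof}
Hardness follows from Fact~\ref{fact:wp} and~\eqref{eq:two}, with $K=2^k$ or $K=k+1$. If $\epsilon\le2^{-k-2}$, an allocation for $I_2(C)$ with additive error $\epsilon$ has probability greater than $2^{-k-1}$ exactly when $\opt(C)\le k$. This excludes time $f(\epsilon)\poly$. For the last claim, add switches that own and list a single position until $\epsilon(n)\le2^{-k-2}$. They do not change $\OPT$, and their number is bounded by a computable function of $k$.
\end{proof}

Since the two instances have linearly many agents and houses, they also preserve the exponent of the running time.

\begin{theorem}\label{thm:fine}
Fix $\epsilon\in(0,1/32]$ and assume the Circuit Hypothesis. In the compact indifference model, additive error $\epsilon$ cannot be achieved
\begin{enumerate}
\item[(i)] in time $O((n+m)^{1/\epsilon-3})$, even if all agents but one have strict orders;
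\item[(ii)] in time $O((n+m)^{\log(1/\epsilon)-3})$, even if $t=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists, and let $a$ be the stated exponent. Put $k=\lfloor1/\epsilon\rfloor-2$ in case (i), and $k=\lfloor\log(1/\epsilon)\rfloor-2$ in case (ii). Then $2\le a<k$. Hidden constants below may depend on $k$.

Let $C_0$ be a Boolean circuit with $v\ge k$ variables and size $\sigma\ge v$. We use the standard encoding of blocks of variables (cf.~\cite{PW}). Push the negations of $C_0$ down to the variables, at a constant-factor cost in size. Split the variables into $k$ blocks of size at most $\lceil v/k\rceil$, and create an input for each assignment to each block. Replace every literal by the OR of those inputs of its block that make it true. Finally, require that each block has at least one true input. The resulting monotone circuit $C$ has size $O(\sigma2^{v/k})$. A satisfying set of size at most $k$ contains exactly one input per block. So $\opt(C)\le k$ if and only if $C_0$ is satisfiable.

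In case (ii) we have $\epsilon\le2^{-k-2}$. Running the algorithm on $I_2(C)$ decides whether $\opt(C)\le k$, as in the previous proof.

In case (i) we first apply the amplification of Marx~\cite{Marx}. Put $k'=(k+1)(k+2)$. By~\cite{AYZ}, in time $O(|C|\log|C|)$ we can construct a family $\Phi$ of $O(\log|C|)$ maps from the inputs to $[k']$, such that every set of at most $k'$ inputs is mapped injectively by some member. Define
\[
C'(X)=\bigwedge_{\phi\in\Phi}\ \bigvee_{J\subseteq[k'],\,|J|=k}C\bigl(X\cap\phi^{-1}(J)\bigr).
\]
A set of size at most $k$ that satisfies $C$ also satisfies $C'$. If a set $X$ of size at most $k'$ satisfies $C'$, then a map $\phi$ that is injective on $X$ shows that $\opt(C)\le k$. Propagate the constant zeros in $C'$. If the output becomes constant, then $C_0$ is unsatisfiable. Otherwise $C'$ is a monotone circuit of size $O(|C|\log|C|)$, and we run the algorithm on $I_1(C')$. If $\opt(C)\le k$, the result has probability at least
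\[
\frac1{k+1}-\frac1{k+2}=\frac1{k'}.
\]
If $\opt(C)>k$, every allocation has probability at most $1/(k'+2)$.

In both cases $n+m\le2^{v/k}\sigma^{O(1)}$. Writing the instance and evaluating the result take time $(n+m)^2\sigma^{O(1)}$. We have thus decided satisfiability in time $2^{av/k}\sigma^{O(1)}$, which contradicts the hypothesis.
\end{proof}

\subsection{Algorithms for \MP}

\begin{theorem}\label{thm:alg}
Given a compact indifference instance and $\epsilon\in(0,1]$, we can find an optimal allocation if $\OPT\ge\epsilon$, and otherwise certify that $\OPT<\epsilon$, in time
\[
\bigl(n^{\log(1/\epsilon)}+\min\{t,n\}^{1/\epsilon}\bigr)\poly .
\]
The running time is also at most $(2^tn)^{\log(1/\epsilon)}\poly$.
\end{theorem}

By the second bound, ties of size $O(\log n)$ can be handled in quasi-polynomial time even when $\epsilon$ is inverse polynomial.

The algorithm of~\cite{AIL} guesses which agents hold houses tied with each agent's own. For short ties, it is cheaper to guess where these houses lie within the tie. We need not guess which tie it is.

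For each agent, number the houses within each of her ties by $1,2,\dots$. If $t\le n$, the \emph{$i$-label} of a pair $(j,h)$ is the number that agent $i$ gives to $h$. If $t>n$, the $i$-label is $j$. In both cases, labels lie in $[s]$. Put $K=1/\epsilon$. A \emph{pattern} is a tuple $L=(L_i)_{i\in N}$ of subsets of $[s]$ with
\[
\prod_{i\in N}(1+|L_i|)\le K.
\]

\begin{lemma}\label{lem:count}
The number of patterns is at most $6n^2(n^{\log K}+s^K)$, and at most $3(2^sn)^{\log K}$.
\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For each pattern $L$, let $F_i$ consist of the pairs whose $i$-label lies in $L_i$. Use Lemma~\ref{lem:delete} to look for an allocation that respects $F$. Return the most probable allocation found, or report that $\OPT<\epsilon$ if none is found.

In any allocation $\omega$, the $d_i(\omega)-1$ pairs $(j,\omega(j))$ with $j\ne i$ and $\omega(j)\sim_i\omega(i)$ have distinct $i$-labels. So an allocation found for $L$ has $d_i(\omega)\le1+|L_i|$ for every $i$, and
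\begin{equation}\label{eq:pattern}
P(\omega)\ge\prod_{i\in N}\frac1{1+|L_i|}\ge\epsilon.
\end{equation}
Thus nothing is found if $\OPT<\epsilon$.

Now let $\omega^*$ be optimal, with $P(\omega^*)\ge\epsilon$. Let $L_i$ be the set of $i$-labels of these pairs in $\omega^*$. Then $1+|L_i|=d_i(\omega^*)$, so $L$ is a pattern, and $\omega^*$ respects the corresponding $F$. The search for $L$ succeeds, and by~\eqref{eq:pattern} its result is optimal.

Removing a label from a pattern leaves a pattern, so depth-first search lists all patterns with polynomial delay. Lemma~\ref{lem:count} gives both time bounds.
\end{proof}

\begin{corollary}\label{cor:wp}
In the compact indifference model, deciding whether $\OPT\ge1/K$ is W[P]-complete with parameter $K$.
\end{corollary}
\begin{proof}
A pattern has $\sum_i|L_i|<K$. It can be guessed with $O(K\log n)$ bits and then tested in polynomial time. This places the problem in W[P]~\cite{FG}. Hardness is Theorem~\ref{thm:wp}.
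\end{proof}

The next result shows that, unless P${}={}$NP, the ratio in Theorem~\ref{thm:gap} cannot be raised to $(\delta n)^n$. Its proof is also in the appendix.

\begin{proposition}\label{prop:approx}
For every fixed $\delta>0$, ratio $\max\{1,(\delta n)^n\}$ can be achieved in polynomial time in the compact indifference model.
\end{proposition}

\section{Independent Score Model}

With random scores, an agent can be unsure about many allocated houses and still be envy-free with constant probability. So we cannot enumerate all the houses she is unsure about. For an additive guarantee, it is enough to guess a bounded number of her strongest competitors.

\begin{theorem}\label{thm:score}
For all fixed $\gamma\in(0,1]$ and $\epsilon\in(0,1)$, additive error $\epsilon$ can be achieved in polynomial time on independent score instances in which every possible value has probability at least $\gamma$.
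\end{theorem}
\begin{proof}
Let $q_i(\omega)$ be the probability that $i$ envies nobody, so that $P(\omega)=\prod_iq_i(\omega)$. We can compute $q_i(\omega)$ in polynomial time. Condition on the score $x$ of her own house. A dynamic program gives, for each $d$, the probability that exactly $d$ other allocated houses score $x$ and none scores more. In that event she is envy-free with probability $1/(d+1)$.

Put $r=\lceil2\gamma^{-2}\ln(1/\epsilon)\rceil$ and $D=\lceil r/(\gamma\epsilon)\rceil$. If $n\le D$, try all allocations. If $\OPT<\epsilon$, any output is acceptable. So assume that $n>D$ and that an optimal allocation $\omega^*$ has $P(\omega^*)\ge\epsilon$.

Let $l_i(h)$ and $u_i(h)$ be the lowest and highest possible scores of $h$ for $i$. Call $i$ \emph{safe} in $\omega$ if $l_i(\omega(i))>u_i(\omega(j))$ for all $j\ne i$. A safe agent has $q_i(\omega)=1$, and any other agent has $q_i(\omega)\le1-\gamma^2/2$. Hence the set $U$ of agents who are not safe in $\omega^*$ has size at most $r$. For $i\in U$, let $R_i$ consist of $D$ houses of $\omega^*(N\setminus\{i\})$ with the largest values of $u_i$, and put $\theta_i=\min_{h\in R_i}u_i(h)$.

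We try all of the polynomially many choices of $U$, of distinct houses $\omega^*(i)$ for $i\in U$, and of the sets $R_i$. We keep the best allocation produced by the following procedure, and analyse it for the correct choice.

For every $i\in U$, delete the houses $h\notin R_i\cup\{\omega^*(i)\}$ with $u_i(h)>\theta_i$. The remaining set $H'$ contains $\omega^*(N)$. Define candidate sets $A_j=\{\omega^*(j)\}$ for $j\in U$, and $A_j=H'$ for $j\notin U$. We prune them as one does for max-closed constraints~\cite{JC}. While there are $i\notin U$, $j\ne i$ and $h\in A_j$ with
\[
u_i(h)\ge\max_{h'\in A_i}l_i(h'),
\]
remove $h$ from $A_j$. Abandon the choice if a set becomes empty. For the correct choice, $\omega^*(j)\in A_j$ remains true for all $j$, because the agents outside $U$ are safe in $\omega^*$. At the end, let $\omega(j)$ maximize $l_j$ over $A_j$. Then $l_i(\omega(i))>u_i(\omega(j))$ for all $i\notin U$ and $j\ne i$. So $\omega$ is injective, and every agent outside $U$ is safe in it.

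Fix $i\in U$ and condition on the score $x$ of her house $\omega(i)=\omega^*(i)$. Suppose first that $x>\theta_i$. Among the other houses in $H'$, only those in $R_i$ can reach $x$. All of these are allocated in $\omega^*$, so she is at least as likely to be envy-free in $\omega$ as in $\omega^*$. Suppose next that $x\le\theta_i$. Each house of $R_i$ independently reaches $x$ with probability at least $\gamma$. Her conditional probability of being envy-free in $\omega^*$ is then at most
\[
\mathbb E\Bigl[\frac1{1+\mathrm{Bin}(D,\gamma)}\Bigr]=\frac{1-(1-\gamma)^{D+1}}{\gamma(D+1)}\le\frac\epsilon r.
\]
Thus $q_i(\omega)\ge q_i(\omega^*)-\epsilon/r$. All factors lie in $[0,1]$ and $|U|\le r$, so $P(\omega)\ge\OPT-\epsilon$.
\end{proof}

Both the additive error and the bound on $\gamma$ are needed, unless P${}={}$NP.

\begin{proposition}
In the independent score model with $\gamma=1/2$, finding an optimal allocation is NP-hard even if $\OPT>1/2$. If $\gamma$ is unrestricted, every fixed additive error below $1$ is NP-hard to achieve.
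\end{proposition}
\begin{proof}
Take $(C,k)$ from Fact~\ref{fact:gap}, and represent $I_1(C)$ by deterministic scores. Let the observer give score $0$ to $o$ and to all $h_x$, and negative scores to the other houses. We modify her scores in two ways. In each, Lemma~\ref{lem:circuit} applies to every realization of the scores.

First, let $o$ score $0$ or $1$ with equal probability. Then $\OPT=\frac12+\frac1{2(1+\opt(C))}$, which determines $\opt(C)$.

Alternatively, let $o$ score $1$. Let each $h_x$ score $2$ with probability $\pi=1/(k\lceil\log|C|\rceil)$, and $0$ otherwise. Then $\OPT=(1-\pi)^{\opt(C)}$. As $|C|$ grows, this tends to $1$ in the first case of Fact~\ref{fact:gap} and to $0$ in the second.
\end{proof}

\section{Lottery and Joint Probability Models}

Switches also yield optimal gaps when whole orders are drawn at random.

\begin{theorem}\label{thm:joint}
For every fixed $z\ge2$, in the joint probability model with $z$ profiles, ratio $z$ can be achieved in polynomial time and every smaller ratio is NP-hard to achieve. Every fixed additive error below $1$ is NP-hard to achieve in the joint probability model with $z$ unrestricted, and in the lottery model with at most two orders per agent.
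\end{theorem}
\begin{proof}
Apply the algorithm of~\cite{GSV} to each profile. Return an EF allocation for the most probable profile that has one, or any allocation if no profile has one. Only such profiles contribute to $\OPT$, so the ratio is $z$.

For hardness, let $\psi$ be a 3-CNF formula. Each clause gets a switch that owns one position for each of its literals and lists only these. Let $W(y)$ be the sequence of all clause positions for the literal $y$. Each variable $x$ gets a switch with positions $x^+$ and $x^-$, whose list has two versions:
\[
\text{version 0:}\quad x^+,\ W(x),\ x^-;
\qquad\qquad
\text{version 1:}\quad x^-,\ W(\neg x),\ x^+.
\]
An agent orders the two houses within a position in the same way in both versions.

Suppose that none of these agents is envious in either version. Then every switch occupies a position. If a position in $W(x)$ is occupied, version 0 forces $x^+$. If a position in $W(\neg x)$ is occupied, version 1 forces $x^-$. The variable positions therefore satisfy $\psi$. This argument remains valid when other agents and houses are present. Conversely, a satisfying assignment, together with one true literal per clause, gives an allocation that is EF in both versions.

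Take $\ell=\lceil\log z\rceil$ disjoint copies of this construction. In the joint probability model, use $z$ equally likely profiles, indexed by distinct strings in $\{0,1\}^\ell$. The $j$th bit chooses the version for the $j$th copy. If $\psi$ is satisfiable, then $\OPT=1$. Otherwise no allocation is EF in two profiles, because any two profiles differ in some copy. So $\OPT\le1/z$.

In the lottery model, let each agent choose her version independently and uniformly. Again $\OPT=1$ if $\psi$ is satisfiable. Otherwise, in every allocation, each copy has an agent who is envious with probability at least $1/2$. So $\OPT\le2^{-\ell}\le1/z$.

For additive error $\epsilon<1$, choose $z>1/(1-\epsilon)$ in either construction.
\end{proof}

\section{Conclusion}

For the compact indifference model, the approximation threshold of \MP{} is $n^{(1-o(1))n}$ unless P${}={}$NP. Under the Circuit Hypothesis, the best running-time exponent for a small fixed additive error $\epsilon$ is $1/\epsilon\pm O(1)$ in general, and $\log(1/\epsilon)\pm O(1)$ for ties of any fixed size $t\ge2$.

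Two quantitative questions remain. One is the lower-order term in the approximation threshold: can ratio $(n/\log n)^n$ be achieved in polynomial time? The other is the best dependence on $\gamma$ and $\epsilon$ in the independent score model, which we have not optimized.

\appendix
\section{Missing Proofs}

\subsection*{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Put $\rho=\log K$. A pattern with $r$ nonempty sets has $2^r\le K$, so $r\le\rho$. The number of patterns is therefore at most $\sum_{r\le\rho}(2^sn)^r/r!\le3(2^sn)^\rho$. This is the second bound.

For the first bound, assume that $K\ge2$, since otherwise there is only one pattern. Let the nonempty sets have sizes $b_1,\dots,b_r$, where $r\ge1$. Replacing two real numbers $x,y\ge2$ by $2$ and $xy/2$ preserves their product and does not decrease their sum. Doing this $r-1$ times to the numbers $1+b_j$ gives $\sum_j(1+b_j)\le2(r-1)+K2^{1-r}$. That is,
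\[
\sum_jb_j\le r-2+K2^{1-r}.
\]
We have $\binom sb\le s^b/b!$ and $\sum_{b\ge1}1/b!=e-1$. So the number of patterns with $r$ nonempty sets is at most
\[
\frac{(e-1)^r}{r!}\,G(r),\qquad\text{where } G(r)=n^rs^{\,r-2+K2^{1-r}}.
\]
The function $\log G$ is convex on the real interval $[1,\rho]$, with $G(1)=ns^{K-1}$ and $G(\rho)=(ns)^\rho$. We sum over $r$, include the empty pattern, and use $e^{e-1}<6$. This gives at most $6\max\{ns^{K-1},(ns)^\rho\}$ patterns.

It remains to show that $(ns)^\rho\le n^2\max\{n^\rho,s^K\}$. This is clear if $s^\rho\le n^2$. Otherwise $n<s^{\rho/2}$, and $\rho>2$ because $s\le n$. Then
\[
n^{\rho-2}s^\rho\le s^{\rho^2/2}\le s^K,
\]
since $\rho^2/2\le2^\rho$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:approx}}
\begin{proof}
Fix an integer $M\ge\max\{2,3/\delta\}$ and put $D=M^M$. If $n<M^2D$, try all allocations. Otherwise, compute a weakly EF allocation as a first candidate. If there is none, then $\OPT=0$. If $\OPT\le M^{-n}$, this candidate has ratio $(n/M)^n$.

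So assume that an optimal allocation $\omega^*$ has $\prod_id_i(\omega^*)<M^n$. Then fewer than $n/M$ agents have $d_i(\omega^*)>D$. Let $S$ be the set of houses $h\in\omega^*(N)$ such that $h\sim_i\omega^*(i)$ for at least $2n/M$ agents $i$. Each house of $S$ is counted in $d_i(\omega^*)$ for at least $n/M$ agents with $d_i(\omega^*)\le D$. Hence $|S|\,n/M\le nD$, and so $|S|\le MD$.

Try every set of at most $MD$ houses in the role of $S$. Start with $H'=H$ and repeat the following while $|H'|\ge n$. If a house of $H'\setminus S$ is a best house in $H'$ for at least $2n/M$ agents, delete it. Otherwise apply Lemma~\ref{lem:delete} with $F_i=N\times H$ for all $i$, and either delete the set it finds or stop with its allocation.

For the correct $S$, the inclusion $\omega^*(N)\subseteq H'$ is preserved. Indeed, if a house $h\in\omega^*(N)$ is best in $H'$ for $i$, then $h\sim_i\omega^*(i)$, so the first rule never deletes such a house. The process therefore stops with an allocation $\omega$ that gives every agent a best house in $H'$. At that point, each allocated house outside $S$ is best for fewer than $2n/M$ agents. Counting by houses gives
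\[
\sum_id_i(\omega)\le MDn+\frac{2n^2}M\le\frac{3n^2}M.
\]
By the inequality of arithmetic and geometric means, $P(\omega)\ge(3n/M)^{-n}\ge(\delta n)^{-n}$. We return the best candidate found.
\end{proof}

\end{document}
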